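\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[a4paper,hmargin=1.15in,vmargin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{as}{Assumption}
\newtheorem{alg}{Algorithm}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\TK}{\mathcal{T}}
\newcommand{\TX}{\mathcal{T}_{\mathbf x}}
\newcommand{\LK}{\mathcal{L}}
\newcommand{\HK}{H_K}
\newcommand{\FH}{f_{\mathcal{H}}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
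\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Exact Subsampling Levels for Learning with\\ Nystr\"om Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many uniformly sampled Nystr\"om centres are needed for minimax-optimal kernel regression, for every regularity $\zeta\ge0$ and every capacity exponent $\gamma\in(0,1]$. In the worst case, using $m$ centres adds an excess risk of exact order $m^{-q}$, where
$$q=\min\{2\zeta+1,\ 2+(1-\gamma)(2\zeta-1),\ 3-\gamma\}.$$
For $\zeta>1/2$, the best exponent known before was $2$. The lower bound holds for every predictor, linear or not, that compares an input only with itself and with the centres. The upper bound is attained by the Nystr\"om stochastic gradient method of Lin and Rosasco, with the number of centres drawn at random between $m/2$ and $m$. For this method we find the worst-case risk up to constant factors, jointly in the sample size, the subsampling level, the step-size, the mini-batch size and the number of iterations. We also find the exact exponent under an embedding condition, and for Gaussian and sufficiently smooth Mat\'ern kernels with arbitrary input distributions on a bounded set.
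\end{abstract}

\section{Introduction}
Kernel methods learn a regression function from $n$ examples at optimal statistical rates. If the target has regularity $\zeta\geq 0$ and the effective dimension of the problem grows with exponent $\gamma$, the minimax excess risk has order \cite{CDV,BM}
\begin{equation}\label{eq:rate}
r_n=n^{-\frac{2\zeta+1}{2\zeta+\gamma+1}}.
\end{equation}
The classical estimators reach this rate by working with an $n\times n$ kernel matrix. The Nystr\"om method \cite{SS,WS} avoids that matrix by expanding the solution on $m\ll n$ centres. In its plain form, the centres are a uniform subsample of the inputs. The number $m$ controls the training time, the memory and the cost of each prediction, so the basic question is how small it can be without losing the rate \eqref{eq:rate}.

For $\zeta\le1/2$, Rudi, Camoriano and Rosasco \cite{RCR} showed that $n^{1/(2\zeta+\gamma+1)}\log n$ centres are enough for ridge regression. Lin and Rosasco \cite{LR} obtained the same level for a cheaper algorithm, the Nystr\"om stochastic gradient method (NySGM). They pointed out that their guarantee saturates at $\zeta=1/2$, and conjectured that another subsampling technique might remove the restriction. Lin and Cevher \cite{LC} then reached the optimal rate for $\zeta>1/2$ with $r_n^{-1/2}\log n$ uniform centres, a number that approaches $\sqrt n$ for very smooth targets. All of these are sufficient conditions. They do not say whether plain subsampling really saturates, or where.

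In this paper we answer the question for all $\zeta\ge0$. We show that $m$ uniform centres cost an excess risk of order $m^{-q}$ in the worst case, with
\begin{equation}\label{eq:q}
q=\begin{cases}
2\zeta+1,&0\le\zeta\le 1/2,\\
2+(1-\gamma)(2\zeta-1),&1/2\le\zeta\le1,\\
3-\gamma,&\zeta\ge1.
\end{cases}
\end{equation}
Hence $r_n^{-1/q}$ centres are necessary and sufficient. Saturation takes place in two stages: regularity beyond $\zeta=1/2$ still helps, at the reduced slope $1-\gamma$, and it stops helping at $\zeta=1$. The known level is improved by a power of $n$ whenever $\zeta>1/2$ and $\gamma<1$. For smooth targets and small $\gamma$, about $n^{1/3}$ centres replace $n^{1/2}$. No other way of fitting or post-processing the same kernel values can do better. For NySGM itself, we obtain matching upper and lower bounds in all of its parameters at once.

Earlier bounds measure the effect of subsampling by an operator norm, which records only the worst direction that the centres miss. We use in addition that the poorly represented inputs have small total mass, and that a smooth target cannot concentrate on a set of small mass. A family of kernels on finite sets shows that this argument loses nothing.

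Section \ref{sec:learning} describes the problem and the algorithm. Section \ref{sec:main} states the results, and Section \ref{sec:dis} relates them to the literature. Section \ref{sec:proofs} contains the proofs.

\section{Learning with Plain Nystr\"om Subsampling}\label{sec:learning}
We fix the setting, recall NySGM, and define the larger class of predictors covered by our lower bounds.

\subsection{Learning Problems}
Let $\rho$ be a probability measure on $X\times\mR$ with marginal $\rho_X$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample from it. Let $K$ be a positive semidefinite kernel on $X$, with reproducing kernel Hilbert space $\HK$ and sections $K_x=K(x,\cdot)$. We call the pair $(K,\rho)$ a \emph{problem}. The risk of a function $f$ is $\mcE(f)=\int(f(x)-y)^2d\rho$. We judge an estimator $\hat f$ by
$$\mcR(\hat f)=\mE\,\mcE(\hat f)-\inf_{f\in\HK}\mcE(f),$$
where the expectation covers the sample and all internal randomness. We write $\|\cdot\|$ for the norm of $\HK$ and for operator norms, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$.

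\subsection{Nystr\"om Stochastic Gradient Method}
Fix a subsampling level $2\le m\le n$. The algorithm uses the first $\tilde m$ inputs as centres. We say that the level is \emph{fixed} if $\tilde m=m$, and \emph{random} if $\tilde m$ is uniform on $\{\lceil m/2\rceil,\dots,m\}$ and independent of $\mathbf z$.

\begin{alg}[NySGM \cite{LR}]\label{alg:1}
Let $P$ be the orthogonal projection of $\HK$ onto $\spn\{K_{x_i}:i\le\tilde m\}$. Given a step-size $\eta$, a mini-batch size $b$ and a number of iterations $T$, start from $f_1=0$ and set
\begin{equation}\label{eq:alg}
f_{t+1}=f_t-\frac{\eta}{b}\sum_{i=b(t-1)+1}^{bt}\big(f_t(x_{j_i})-y_{j_i}\big)PK_{x_{j_i}},\qquad t=1,\dots,T.
\end{equation}
The indices $\J=(j_1,\dots,j_{bT})$ are drawn independently and uniformly from $\{1,\dots,n\}$.
\end{alg}
With a fixed level, this is the constant step-size algorithm of \cite{LR}. A random level costs no more to run, and its only role is to remove logarithmic factors.

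\subsection{Nystr\"om Predictors}
A \emph{Nystr\"om predictor} with centres $\tilde x_1,\dots,\tilde x_m$ is any function of the form
\begin{equation}\label{eq:pred}
\hat f(x)=\Phi\big(K(x,\tilde x_1),\dots,K(x,\tilde x_m),K(x,x)\big).
\end{equation}
The measurable map $\Phi$ may depend on the sample, and even on the problem itself. We call the predictor \emph{plain} if its centres are $x_1,\dots,x_m$. This class contains the output of Algorithm \ref{alg:1}, of Nystr\"om ridge regression \cite{RCR} and of FALKON \cite{FALKON} with uniform centres. It also contains every nonlinear model trained on their features.

\section{Sharp Generalization Error Bounds}\label{sec:main}
We work under three standard assumptions. The first normalizes the kernel and bounds the noise.

\begin{as}\label{as:basic}
The space $\HK$ is separable, $K$ is measurable and $K(x,x)\le1$ for all $x$. Moreover, $\mE[y^2|x]\le M^2$ almost surely, for some $M>0$.
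\end{as}
The other two concern the covariance operator $\TK=\int K_x\otimes K_x\,d\rho_X$, which satisfies $\tr\TK\le1$.
\begin{as}\label{as:reg}
For some $\zeta\ge0$ and $R>0$, the risk has a minimizer $\FH$ over $\HK$ of the form $\FH=\TK^\zeta u$ with $\|u\|\le R$.
\end{as}
\begin{as}\label{as:cap}
For some $\gamma\in(0,1]$ and $c_\gamma>0$, we have $\mcN(\lambda):=\tr(\TK(\TK+\lambda)^{-1})\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.
\end{as}
The regression function need not equal $\FH$. Let $\mcP$ be the class of all problems that satisfy Assumptions \ref{as:basic}--\ref{as:cap}. The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide positive constants that depend only on the parameters of the assumptions in force.

Our first theorem identifies the subsampling level.

\begin{thm}\label{thm:level}
Let $q$ be given by \eqref{eq:q}, and put $m_*=r_n^{-1/q}$.\\
I) Let $n$ be large enough and $m_*\le m\le n$. Run Algorithm \ref{alg:1} with a random level and either
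$$\eta=r_n,\quad b=1,\quad T=\big\lceil n^{\frac{2\zeta+2}{2\zeta+\gamma+1}}\big\rceil,\qquad\mbox{or}\qquad \eta=1,\quad b=\lceil r_n^{-1}\rceil,\quad T=\big\lceil n^{\frac{1}{2\zeta+\gamma+1}}\big\rceil.$$
Then $\mcR(f_{T+1})\lesssim r_n$ for every problem in $\mcP$.\\
II) For every $m$, there is a problem in $\mcP$ with noiseless outputs on which every plain Nystr\"om predictor with $m$ centres has $\mcR(\hat f)\gtrsim m^{-q}$, whatever the sample size. In particular, the rate $r_n$ requires $m\gtrsim m_*$.
\end{thm}

For $\zeta\le1/2$ we have $m_*=n^{1/(2\zeta+\gamma+1)}$, so the level found in \cite{RCR,LR} is sharp apart from its logarithm. For every $\zeta>1/2$ we have $q<2\zeta+1$, and that level is too small by a power of $n$. The saturation noticed in \cite{LR} is therefore a property of plain subsampling itself. It is, however, milder than earlier bounds suggest. For instance, if $\zeta=1$ and $\gamma=1/2$, then $m_*=n^{12/35}$. This lies strictly between the extrapolation $n^{10/35}$ of \cite{LR} and the level $n^{15/35}$ of \cite{LC}.

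Part I) is a special case of a two-sided bound in all the parameters. We consider the range
\begin{equation}\label{eq:range}
0<\eta\le1,\qquad \eta(1+\log T)\le \frac b4,\qquad 1\le\eta T\le\frac{n}{48\log n},
\end{equation}
and we abbreviate
$$\Lambda=(\eta T)^{-(2\zeta+1)}+\frac{\min\{(\eta T)^\gamma,m\}}{n}+\frac\eta b .$$

\begin{thm}\label{thm:law}
Under \eqref{eq:range}, Algorithm \ref{alg:1} with a random level satisfies
\begin{equation}\label{eq:law}
\sup_{\mcP}\ \mcR(f_{T+1})\ \simeq\ \Lambda+m^{-q}.
\end{equation}
\end{thm}

The three terms of $\Lambda$ are the bias due to early stopping, the sample variance and the computational variance. Since \eqref{eq:law} is two-sided, it describes all optimal tunings in the range \eqref{eq:range}.

\begin{corollary}\label{cor:tuning}
In the setting of Theorem \ref{thm:law}, we have $\sup_{\mcP}\mcR(f_{T+1})\lesssim r_n$ if and only if
$$m\gtrsim m_*,\qquad \eta/b\lesssim r_n,\qquad \eta T\gtrsim n^{\frac1{2\zeta+\gamma+1}},\qquad \min\{(\eta T)^\gamma,m\}\lesssim nr_n.$$
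In particular, the number of passes $bT/n$ must be at least of order $n^{\frac{1-\gamma}{2\zeta+\gamma+1}}$, and both tunings in Theorem \ref{thm:level} attain this order.
\end{corollary}

Fewer centres are needed when no input has an exceptionally large leverage. Let $(\sigma_i,e_i)$ be the nonzero eigenvalues and orthonormal eigenfunctions of the integral operator $\LK g=\int g(x)K_x\,d\rho_X$ on $L^2(\rho_X)$.
\begin{as}\label{as:emb}
For some $\alpha\in[\gamma,1]$ and $c_\alpha>0$, we have $\sum_i\sigma_i^\alpha e_i(x)^2\le c_\alpha$ almost surely.
\end{as}
This is the usual embedding condition \cite{FS}. It always holds with $\alpha=c_\alpha=1$. It implies the bound $\mcN_\infty(\lambda)\lesssim\lambda^{-\alpha}$ on the maximal leverage considered in \cite[Remark 3.5]{LR}, whose role was left there for further study. Define
\begin{equation}\label{eq:qa}
q_\alpha(s)=\min\Big\{2s+1,\ \ 2+\Big(1-\frac\gamma\alpha\Big)(2s-1),\ \ 2+\alpha-\gamma\Big\},
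\end{equation}
so that $q=q_1(\zeta)$.

\begin{thm}\label{thm:emb}
Let $\mcP_\alpha$ consist of the problems in $\mcP$ that satisfy Assumption \ref{as:emb}. Under \eqref{eq:range}, Algorithm \ref{alg:1} with a fixed or a random level satisfies
$$\Lambda+m^{-q_\alpha(\zeta)/\alpha}\ \lesssim\ \sup_{\mcP_\alpha}\mcR(f_{T+1})\ \lesssim\ \Lambda+\Big(\frac{\log m}{m}\Big)^{q_\alpha(\zeta)/\alpha}.$$
The lower bound $m^{-q_\alpha(\zeta)/\alpha}$ holds for all plain Nystr\"om predictors.
\end{thm}
Taking $\alpha=1$ shows that \eqref{eq:law} holds for the unmodified algorithm of \cite{LR}, up to a power of $\log m$ in the last term. Saturation is complete at $\zeta=1/2$ only in the extreme case $\alpha=\gamma$.

So far the worst case has been taken over the kernel as well as the distribution. For a fixed smooth kernel, the first stage of saturation disappears. Let $d_l=\inf_{\dim V\le l}\sup_{x\in X}\dist(K_x,V)$, where $V$ runs over subspaces of $\HK$.

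\begin{thm}\label{thm:smooth}
Fix a kernel $K$, and let the constants depend on it.\\
I) Suppose that $\sum_{l\ge0}d_l^2<\infty$. Under Assumptions \ref{as:basic}--\ref{as:cap} and \eqref{eq:range}, Algorithm \ref{alg:1} with a random level satisfies
$$\mcR(f_{T+1})\lesssim\Lambda+m^{-\min\{2\zeta+1,\,3\}}.$$
II) Suppose that $K(x,x)=1$ for all $x$, that $0<K(a,a')<1$ for some $a,a'\in X$, and that $c_\gamma\ge2$. For every $m$, there is a $\rho$ with $(K,\rho)\in\mcP$ such that every estimator with values in $\spn\{K_{x_i}:i\le m\}$ has $\mcR(\hat f)\gtrsim m^{-\min\{2\zeta+1,\,3\}}$.
\end{thm}
On a bounded subset of $\mR^d$, the Mat\'ern kernel of smoothness $\nu$ has $d_l\lesssim l^{-\nu/d}$, and the widths of the Gaussian kernel decay faster than any power \cite[Chapter 11]{W}. The theorem thus covers Gaussian kernels and Mat\'ern kernels with $\nu>d/2$. For them, the level $n^{1/(2\zeta+\gamma+1)}$ gives the rate $r_n$ for all input distributions exactly when $\zeta\le1$.

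Finally, we turn to other subsampling techniques. Given $k\in\mN$, the following rule will be called \emph{thinning}. Scan a number of fresh inputs, this number being uniform on $\{k,\dots,2k-1\}$. Keep each input $x$ with probability equal to the squared distance from $K_x$ to the span of the sections already kept.

\begin{thm}\label{thm:any}
Let $\zeta\ge1/2$.\\
I) For every $m$, there is a problem in $\mcP$ on which every Nystr\"om predictor with at most $m$ centres on average has $\mcR(\hat f)\gtrsim m^{-2/\gamma}$, however the centres are chosen.\\
II) Under Assumptions \ref{as:basic}--\ref{as:cap}, thinning keeps $\lesssim k^\gamma$ centres on average. Under \eqref{eq:range}, the iteration \eqref{eq:alg} with these centres satisfies
$$\mcR(f_{T+1})\lesssim(\eta T)^{-(2\zeta+1)}+(\eta T)^\gamma/n+\eta/b+k^{-2}.$$
\end{thm}
The best possible rule therefore needs about $r_n^{-\gamma/2}$ centres, and $O(\sqrt n)$ inputs set aside from the sample are enough to find them. If the conjecture of \cite{LR} is read at that paper's level $n^{1/(2\zeta+\gamma+1)}\log n$, then it holds if and only if $\gamma(2\zeta+1)\le2$.

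\section{Discussions}\label{sec:dis}
We begin with earlier bounds for plain subsampling, which are collected in Table \ref{table:1}. Guarantees for a fixed design go back to Bach \cite{B13}, and optimal rates for a random design to \cite{RCR}. The analysis of NySGM in \cite{LR} builds on that of multi-pass stochastic gradient methods \cite{LR2}. Higher regularity was treated in \cite{MPS} without a capacity condition, and then by Lin and Cevher \cite{LC,LC2} with one. The work closest to ours is \cite{LC}. For $\zeta\geq1/2$, its risk bound contains the term $\|(I-P)\TK^{1/2}\|^4$, which is of order $m^{-2}$ in the worst case, up to logarithms. An exponent above $2$ thus requires a different measure of the projection error.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Method & Regularity & Centres & Rate & Shown necessary\\ \hline
Ridge \cite{RCR} & $\zeta\le1/2$ & $r_n^{-1/(2\zeta+1)}\log n$ & $r_n$ & no\\ \hline
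NySGM \cite{LR} & $\zeta\le1/2$ & $r_n^{-1/(2\zeta+1)}\log n$ & $r_n\log n$ & no\\ \hline
Iterated ridge \cite{LC} & $\zeta\ge0$ & $r_n^{-1/\min\{2\zeta+1,2\}}\log n$ & $r_n$ & no\\ \hline
Theorem \ref{thm:level} & $\zeta\ge0$ & $r_n^{-1/q}$ & $r_n$ & yes\\ \hline
\end{tabular}
\caption{Plain subsampling when the risk has a minimizer in $\HK$. The first three bounds hold with high probability, and the last one in expectation.}\label{table:1}
\end{table}

Sampling by leverage scores was also analysed in \cite{LC}. That analysis already gives the level $r_n^{-\gamma/2}$ for iterated ridge regression, up to logarithms. We include Theorem \ref{thm:any} because it follows from the same lemmas and shows what uniform sampling loses. Its lower bound parallels the classical saturation of spline approximation.

Several ingredients of our proofs have known origins.
\begin{itemize}
\item The separation of the batch iteration from the computational variance is taken from \cite{LR2,LR}.
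\item Using one group of points as a control variate for a Monte Carlo average over another is a device from kernel quadrature \cite{OGC}. For kernel mean embeddings, a squared $\HK$-error of order $m^{-(2-\gamma)}$ was obtained in \cite{CSRR}, up to logarithms.
\item Multiplying an $\HK$-error bound by a second factor to get an $L^2$ bound is the doubling argument of interpolation theory \cite{S}.
\item Thinning is randomly pivoted Cholesky, implemented by rejection sampling \cite{CETW,EM}. Lemma \ref{lem:res} is an expected-residual argument of the kind used for that algorithm; see \cite{E} for recent bounds. For ridge regression, logarithms were removed by working in expectation in \cite{MR}.
\item The comparison of distances with widths in Corollary \ref{cor:proj} follows the spirit of \cite{BCD}.
\item Block kernels appear in the query lower bounds of \cite{CMS,FWY}, and \cite{FWY} uses blocks of two different masses. Those bounds concern the solution of an empirical problem. Our construction couples the blocks to a leading eigenfunction, so that they affect an arbitrarily regular target.
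\end{itemize}

Some questions remain. Our bounds hold in expectation and require a minimizer in $\HK$. We do not determine whether the logarithm in Theorem \ref{thm:emb} is needed. Also, only the lower bounds in $m$ apply to all Nystr\"om predictors. The lower bound $\Lambda$ is specific to the last iterate with a constant step-size, and averaging or preconditioning may reduce the number of passes.

\section{Proofs}\label{sec:proofs}
We first estimate the projection error, then transfer the estimate to NySGM, and finally prove the lower bounds.

\subsection{Notation}
Extend $x_1,\dots,x_n$ to an infinite i.i.d.\ sequence. Let $Q_t$ be the orthogonal projection onto $\{K_{x_1},\dots,K_{x_t}\}^\perp$, with $Q_0=I$, and put $Q=I-P$. We write
$$\TX=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i},\qquad \|h\|_n^2=\frac1n\sum_{i=1}^nh(x_i)^2,\qquad Y=\frac1n\sum_{i=1}^ny_i^2.$$
For $h\in\HK$ we have $\|h\|_\rho=\|\TK^{1/2}h\|\le\|h\|$. Since $\FH$ minimizes the risk,
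\begin{equation}\label{eq:normal}
\mE[(y-\FH(x))K_x]=0,\qquad \mcE(h)-\mcE(\FH)=\|h-\FH\|_\rho^2\quad(h\in\HK).
\end{equation}
Also $|\FH|\le R$, so $\mE[(y-\FH(x))^2|x]\le(M+R)^2$.

Let $\mcN_x(\theta)=\la K_x,(\TK+\theta)^{-1}K_x\ra$. Its mean is $\mcN(\theta)$, and its essential supremum $\mcN_\infty(\theta)$ is at most $1/\theta$. Almost surely $K_x\perp\ker\TK$, so that $\mcN_x(\theta)=\sum_i\sigma_ie_i(x)^2/(\sigma_i+\theta)$. The inequality $\sigma/(\sigma+\theta)\le(\sigma/\theta)^\beta$ for $\beta\in[0,1]$ gives
\begin{equation}\label{eq:lev}
\mcN(\theta)\le\theta^{-\gamma}\tr\LK^\gamma,\qquad\mbox{and}\qquad \mcN_\infty(\theta)\le c_\alpha\theta^{-\alpha}\ \mbox{ under Assumption \ref{as:emb}}.
\end{equation}

\subsection{Preliminary Inequalities}
We use one concentration inequality. For $\theta\le\|\TK\|$ it follows from \cite[Lemma 5.2]{LR}, which goes back to \cite{RCR}. For $\theta>\|\TK\|$ it is trivial.

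\begin{lemma}\label{lem:conc}
Let $\theta\in(0,1]$, $\delta\in(0,1)$ and $k\ge8\mcN_\infty(\theta)\log\frac{8}{\theta\delta}$. Let $\TK_k$ be the empirical covariance operator of $k$ i.i.d.\ inputs. Then $\TK+\theta\preceq3(\TK_k+\theta)$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:interp}
Let $0\preceq W\preceq I$ and $B\succeq0$ be bounded operators with $BWB\preceq\varepsilon I$. Then $B^\beta WB^\beta\preceq\varepsilon^\beta I$ for all $\beta\in[0,1]$.
\end{lemma}
\begin{proof}
The Cordes inequality \cite{F} states that $\|C^\beta B^\beta\|\le\|CB\|^\beta$ for positive $B$ and $C$. Hence $\|W^{1/2}B^\beta\|\le\|W^{\beta/2}B^\beta\|\le\|W^{1/2}B\|^\beta\le\varepsilon^{\beta/2}$.
\end{proof}

\begin{lemma}\label{lem:res}
For all $l\ge0$ and every fixed $f\in\HK$,
$$\mE Q_l\preceq(I+l\TK)^{-1},\qquad \sum_{t\ge l}\mE\|Q_tf\|_\rho^2\le\mE\|Q_lf\|^2.$$
The same holds if $Q_t$ projects onto the complement of the sections kept by thinning after $t$ inputs.
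\end{lemma}
\begin{proof}
Put $v=Q_tK_{x_{t+1}}$, so that $\|v\|\le1$. If $v\ne0$, adding $x_{t+1}$ as a centre subtracts $v\otimes v/\|v\|^2$ from $Q_t$. Under either rule, this happens with probability at least $\|v\|^2$. Therefore
\begin{equation}\label{eq:step}
\mE Q_{t+1}\preceq\mE Q_t-\mE[Q_t\TK Q_t].
\end{equation}
Testing on $f$ and summing over $t\ge l$ gives the second claim.

We prove the first claim by induction. Put $W=\mE Q_t$ and $B=I+t\TK$, and assume that $W\preceq B^{-1}$. Then $WBW\preceq W$. For every $h\in\HK$,
$$\la h,(B+\TK)^{-1}h\ra\ge2\la h,Wh\ra-\la Wh,(B+\TK)Wh\ra\ge\la h,(W-W\TK W)h\ra.$$
Jensen's inequality gives $\mE[Q_t\TK Q_t]\succeq W\TK W$. By \eqref{eq:step}, we conclude that $\mE Q_{t+1}\preceq(B+\TK)^{-1}$.
\end{proof}

\subsection{Projection Error}
The exponent \eqref{eq:q} comes from the next proposition. One may think of $\theta$ as the resolution reached by the centres, and of $\pi$ as the mass of the inputs that they represent poorly.

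\begin{pro}\label{pro:proj}
Let Assumptions \ref{as:basic} and \ref{as:emb} hold. Let $k\ge1$ and $w(x)=\mE\|Q_kK_x\|^2$. Suppose that $\theta,\pi\in(0,1]$ satisfy
\begin{equation}\label{eq:three}
w\lesssim k\theta\ \mbox{ a.s.},\qquad \int w\,d\rho_X\lesssim k\theta\pi,\qquad \mE\|Qf\|_\rho^2\lesssim\theta\,\mE\|Q_{2k}f\|^2\ \mbox{ for all }f\in\HK.
\end{equation}
Then, for every fixed $u$ with $\|u\|\le1$,
$$\mE\|Q\TK^su\|_\rho^2\lesssim\begin{cases}\theta^{2s+1},&0\le s\le1/2,\\ \theta^2\pi^{\min\{1,(2s-1)/\alpha\}},&s\ge1/2.\end{cases}$$
\end{pro}
\begin{proof}
Let $g\in L^2(\rho_X)$ and $f=\int g(x)K_x\,d\rho_X$. The projection $Q_{2k}=Q_{2k}Q_k$ annihilates $K_{x_{k+1}},\dots,K_{x_{2k}}$. Hence
$$Q_{2k}f=Q_{2k}\Big(Q_kf-\frac1k\sum_{j=k+1}^{2k}g(x_j)Q_kK_{x_j}\Big).$$
Given $x_1,\dots,x_k$, the summands are i.i.d.\ with mean $Q_kf$. Bounding their variance by their second moment, we get
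\begin{equation}\label{eq:mc}
\mE\|Q_{2k}f\|^2\le\frac1k\int g^2w\,d\rho_X.
\end{equation}
If $s\ge1/2$, then $f=\TK^su$ has this form with $g=\LK^{s-1/2}v$, where $v=\sum_i\la u,\sqrt{\sigma_i}e_i\ra e_i$ and $\|v\|_\rho\le1$.

Let $W$ be multiplication by $w/(Ck\theta)$ on $L^2(\rho_X)$, with the constant $C$ chosen so that $W\preceq I$. By Assumption \ref{as:emb} and the Cauchy--Schwarz inequality, $|\LK^{\alpha/2}h|^2\le c_\alpha\|h\|_\rho^2$ almost surely, for every $h\in L^2(\rho_X)$. The second condition in \eqref{eq:three} then gives $\|\LK^{\alpha/2}W\LK^{\alpha/2}\|\lesssim\pi$. Apply Lemma \ref{lem:interp} with $\beta=\min\{1,(2s-1)/\alpha\}$. Since $\|\LK\|\le1$ and $s-1/2\ge\alpha\beta/2$, the bound \eqref{eq:mc} yields
\begin{equation}\label{eq:hnorm}
\mE\|Q_{2k}\TK^su\|^2\lesssim\theta\pi^\beta,\qquad s\ge1/2.
\end{equation}
For $s=1/2$, this says that $\|\TK^{1/2}(\mE Q_{2k})\TK^{1/2}\|\lesssim\theta$. A second use of Lemma \ref{lem:interp} gives $\mE\|Q_{2k}\TK^su\|^2\lesssim\theta^{2s}$ for $s\le1/2$. The third condition in \eqref{eq:three} supplies the remaining factor $\theta$.
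\end{proof}

\begin{corollary}\label{cor:proj}
Let Assumptions \ref{as:basic} and \ref{as:cap} hold, let $0\le s\le\zeta$, and let $\|u\|\le1$. Up to a constant, $\mE\|Q\TK^su\|_\rho^2$ is at most\\
I) $m^{-q_1(s)}$, for a random level;\\
II) $(\log m/m)^{q_\alpha(s)/\alpha}$, for a fixed or a random level, under Assumption \ref{as:emb};\\
III) $m^{-\min\{2s+1,3\}}$, for a random level, if $\sum_ld_l^2<\infty$.
\end{corollary}
\begin{proof}
The quantity to be bounded is at most $1$, so we may assume that $m$ exceeds a large constant. Take $k=\lfloor m/6\rfloor$, so that $3k\le\tilde m$. In each case we check \eqref{eq:three}.

I) Take $\alpha=1$, $\theta=1/k$ and $\pi=k^{\gamma-1}$. Clearly $w\le1$. By Lemma \ref{lem:res},
$$\int w\,d\rho_X=\tr(\TK\,\mE Q_k)\le\frac{\mcN(1/k)}{k}\le c_\gamma k^{\gamma-1}.$$
The level is uniform on at least $m/2$ values, all larger than $2k$. The same lemma therefore gives $\mE\|Qf\|_\rho^2\le(2/m)\mE\|Q_{2k}f\|^2$.

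II) Take $\theta=(C\log m/m)^{1/\alpha}$ and $\pi=\theta^{\alpha-\gamma}$. If $C$ is large enough, then by \eqref{eq:lev} we may apply Lemma \ref{lem:conc} to $k$ inputs with $\delta=\theta$. Since $Q_k$ projects onto $\ker\TK_k$, with probability at least $1-\theta$ we have
$$Q_k\preceq\theta(\TK_k+\theta)^{-1}\preceq3\theta(\TK+\theta)^{-1}.$$
On the remaining event we use $Q_k\preceq I\preceq2(\TK+\theta)^{-1}$. It follows that
$$\mE Q_k\preceq5\theta(\TK+\theta)^{-1},\qquad \mE\|\TK^{1/2}Q_k\|^2\le4\theta.$$
Thus $w(x)\le5\theta\mcN_x(\theta)$. As $\theta^{-\alpha}\lesssim k$, this gives the first two conditions.

Let $Q'$ project onto $\{K_{x_{2k+1}},\dots,K_{x_{3k}}\}^\perp$. Since $Q=Q'QQ_{2k}$, we have $\|Qf\|_\rho\le\|\TK^{1/2}Q'\|\,\|Q_{2k}f\|$. The two factors are independent, and $Q'$ has the law of $Q_k$. This gives the third condition.

III) We argue as in I), with $\pi=1/k$. It remains to prove that $\int w\,d\rho_X\lesssim1/k$. For any $k+1$ inputs, let $\delta_i$ be the distance from the $i$-th section to the span of the other $k$. Relabel the inputs so that $\delta_1\ge\delta_2\ge\cdots$.

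Suppose that $\delta_j>0$. Then the Gram matrix $\mathbf K$ of the first $j$ inputs is invertible. Each diagonal entry of $\mathbf K^{-1}$ is the inverse squared distance from one section to the span of the other $j-1$. Hence $\tr\mathbf K^{-1}\le j/\delta_j^2$. With $l=\lfloor j/2\rfloor$, the Eckart--Young theorem shows that the $j-l$ smallest eigenvalues of $\mathbf K$ sum to at most $jd_l^2$. The Cauchy--Schwarz inequality now gives $(j-l)^2\le j^2d_l^2/\delta_j^2$, so that $\delta_j\le2d_{\lfloor j/2\rfloor}$. By exchangeability,
$$\int w\,d\rho_X=\frac{1}{k+1}\,\mE\sum_{j=1}^{k+1}\delta_j^2\le\frac{8}{k+1}\sum_{l\ge0}d_l^2,$$
as required.
\end{proof}

\subsection{Error Decomposition}
From here to the end of Subsection \ref{subsec:total}, Assumptions \ref{as:basic}--\ref{as:cap} and \eqref{eq:range} are in force. We allow $P$ to be either the projection of Algorithm \ref{alg:1}, or a projection independent of $\mathbf z$ with $\mE\rank P\le m$. In the second case we set $\tilde m=0$. We assume that, for some $\mu\in(0,1]$,
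\begin{equation}\label{eq:hyp}
\mE\|Q\TK^su\|_\rho^2\lesssim\mu^{2s+1}\qquad\mbox{for all }s\in[0,\zeta]\mbox{ and all fixed $u$ with }\|u\|\le1.
\end{equation}
For a fixed $h\in\HK$, the function $Qh$ vanishes at $x_1,\dots,x_{\tilde m}$. Given $\tilde m$, it is independent of the other inputs. Therefore
\begin{equation}\label{eq:emp}
\mE\|Qh\|_n^2\le\mE\|Qh\|_\rho^2.
\end{equation}

Put $\lambda=1/(\eta T)$, $A=P\TX P$ and $|h|_\lambda=\|(A+\lambda)^{1/2}h\|$. We have $A=BB^*$, where $B$ maps $a\in\mR^n$ to $n^{-1/2}\sum_ia_iPK_{x_i}$. Hence
\begin{equation}\label{eq:contr}
\Big\|(A+\lambda)^{-1/2}\frac1n\sum_{i=1}^na_iPK_{x_i}\Big\|^2\le\frac1n\sum_{i=1}^na_i^2.
\end{equation}
Let $\Omega$ be the event that $\TK+\lambda\preceq3(\TX+\lambda)$. By \eqref{eq:range} and Lemma \ref{lem:conc}, it has probability at least $1-n^{-2}$. On $\Omega$ we have $\|h\|_\rho^2\le3|h|_\lambda^2$ for all $h\in\ran P$.

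Let $\xi=n^{-1}\sum_i(y_i-\FH(x_i))K_{x_i}$. The mean $g_t=\mE_\J f_t$ follows the batch iteration
$$g_{t+1}=(I-\eta A)g_t+\eta P(\TX\FH+\xi).$$
Thus $g_{T+1}=G(A)P(\TX\FH+\xi)$, where $G(z)=\eta\sum_{j=0}^{T-1}(1-\eta z)^j$. For $z\in[0,1]$ we have $zG(z)=1-(1-\eta z)^T$ and $0\le(z+\lambda)G(z)\le2$. Splitting $\FH=P\FH+Q\FH$, we find that
$$g_{T+1}-\FH=-Q\FH+G(A)P\TX Q\FH-(I-\eta A)^TP\FH+G(A)P\xi.$$
By \eqref{eq:contr}, the second term on the right has $|\cdot|_\lambda$-norm at most $2\|Q\FH\|_n$. On $\Omega$, we conclude that
\begin{equation}\label{eq:dec}
\begin{split}
\mE_\J\|f_{T+1}-\FH\|_\rho^2\lesssim{}&\|Q\FH\|_\rho^2+\|Q\FH\|_n^2+\big|(I-\eta A)^TP\FH\big|_\lambda^2\\
&+\|(A+\lambda)^{-1/2}P\xi\|^2+\mE_\J|f_{T+1}-g_{T+1}|_\lambda^2.
\end{split}
\end{equation}
By \eqref{eq:hyp} and \eqref{eq:emp}, the first two terms have mean $\lesssim\mu^{2\zeta+1}$. The other three are the projected bias, the sample variance and the computational variance.

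\subsection{Projected Bias}
For $\zeta>1/2$ we remove one power of $\TK$ at a time. In this way, $Q$ only ever acts on deterministic vectors.

\begin{pro}\label{pro:bias}
Under \eqref{eq:hyp}, we have $\mE\big[\one_\Omega|(I-\eta A)^TP\FH|_\lambda^2\big]\lesssim\lambda^{2\zeta+1}+\mu^{2\zeta+1}+1/n$.
\end{pro}
\begin{proof}
We may assume that $\mu\ge\lambda$. Put $F=\lambda(A+\lambda)^{-1}P$. This operator commutes with $A$ and $P$, and it satisfies $0\preceq F\preceq I$ and $\|FA\|\le\lambda$. Since $(1-\eta z)^T\le e^{-z/\lambda}$ on $[0,1]$, for each fixed integer $j\ge1$ we have
\begin{equation}\label{eq:filter}
\big|(I-\eta A)^TP\FH\big|_\lambda^2\lesssim\lambda\|F^j\FH\|^2.
\end{equation}
On $\Omega$ we have $\|F\TK^{1/2}\|^2\le3\|F(A+\lambda)F\|\le3\lambda$. If $\zeta\le1/2$, Lemma \ref{lem:interp} gives $\|F\TK^\zeta\|^2\le(3\lambda)^{2\zeta}$, and the claim follows.

Now let $\zeta>1/2$. Define $N_j(s)=\sup_{\|u\|\le1}(\mE\|F^j\TK^su\|^2)^{1/2}$, with $F^0=I$. For $h=\TK^su$,
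$$F^{j+1}\TK h=F^{j+1}(\TK-\TX)h+(FA)F^jh+F^j(F\TX Qh).$$
Here $\mE\|(\TK-\TX)h\|^2\le1/n$, and $\|F\TX Qh\|\le\sqrt\lambda\|Qh\|_n$ by \eqref{eq:contr}. Using \eqref{eq:hyp} and \eqref{eq:emp}, we obtain
\begin{equation}\label{eq:rec}
N_{j+1}(s+1)\lesssim n^{-1/2}+\lambda N_j(s)+\mu^{s+1},\qquad 0\le s\le\zeta.
\end{equation}
Let $\varepsilon=\mu+n^{-1/2}$. The case $j=s=0$ gives $N_1(1)\lesssim\varepsilon$. Lemma \ref{lem:interp}, with $W=\mE F^2$ and $B=\TK$, then gives $N_1(s)\lesssim\varepsilon^s$ for $s\in[0,1]$.

Write $\zeta=s+j$, with $s\in(0,1]$ and an integer $j\ge0$. Applying \eqref{eq:rec} $j$ times yields $N_{j+1}(\zeta)\lesssim\varepsilon^\zeta+n^{-1/2}$. By \eqref{eq:filter}, the expectation in the statement is $\lesssim\varepsilon^{2\zeta+1}+1/n$. Since $2\zeta+1\ge2$, this is $\lesssim\mu^{2\zeta+1}+1/n$.
\end{proof}

\subsection{Sample Variance}
\begin{pro}\label{pro:var}
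We have $\mE\big[\one_\Omega\|(A+\lambda)^{-1/2}P\xi\|^2\big]\lesssim\min\{\lambda^{-\gamma},m\}/n$.
\end{pro}
\begin{proof}
For any $v\in\HK$,
$$\|(A+\lambda)^{-1/2}Pv\|^2=\max_{h\in\ran P}\big\{2\la v,h\ra-\la h,(\TX+\lambda)h\ra\big\}.$$
On $\Omega$, this implies that
\begin{equation}\label{eq:compress}
\|(A+\lambda)^{-1/2}Pv\|^2\le3\|(P\TK P+\lambda)^{-1/2}Pv\|^2\le3\|(\TK+\lambda)^{-1/2}v\|^2.
\end{equation}
By \eqref{eq:normal}, the vectors $(y_i-\FH(x_i))K_{x_i}$ are centred, and their covariance is at most $(M+R)^2\TK$. For $v=\xi$, the right-hand side of \eqref{eq:compress} therefore has mean $\lesssim\mcN(\lambda)/n\lesssim\lambda^{-\gamma}/n$.

For the second bound, write $\xi=\xi'+\xi''$, where $\xi'$ contains the terms with $i\le\tilde m$. By \eqref{eq:contr}, the contribution of $\xi'$ is $\lesssim m/n$. Given $\tilde m$, the vector $\xi''$ is independent of $P$. The first inequality in \eqref{eq:compress} then bounds its contribution by a constant times $\mE\rank P/n\le m/n$.
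\end{proof}

\subsection{Computational Variance}
The corresponding estimate in \cite{LR} contains a factor $\log T$. We avoid it by comparing each batch iterate with the latest one.

\begin{pro}\label{pro:comp}
For every sample and every $P$, we have $\mE_\J|f_{T+1}-g_{T+1}|_\lambda^2\le16\eta Y/b$.
\end{pro}
\begin{proof}
Let $v_t=\mE_\J|f_t-g_t|_\lambda^2$ and $V=\max_{t\le T+1}v_t$. We have
$$f_{t+1}-g_{t+1}=\eta\sum_{k=1}^t(I-\eta A)^{t-k}Z_k,$$
where $Z_k$ is the projected full gradient at $f_k$ minus its mini-batch estimate. The $Z_k$ are martingale differences, and each is an average of $b$ conditionally independent terms. Hence
\begin{equation}\label{eq:mart}
v_{t+1}\le\frac{\eta}{bn}\sum_{k=1}^t\sum_{i=1}^nc_{t-k,i}\,\mE_\J(f_k(x_i)-y_i)^2,\qquad c_{j,i}=\eta\big|(I-\eta A)^jPK_{x_i}\big|_\lambda^2.
\end{equation}
For $z\in[0,1]$ we have $\sum_{j\geq 0}z(1-z)^{2j}\le1$ and $z(1-z)^{2j}\le1/(2j+1)$. Since $\eta\lambda=1/T$, it follows that
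\begin{equation}\label{eq:c}
\sum_{j=0}^{T-1}c_{j,i}\le2,\qquad c_{j,i}\le\frac2{j+1}\quad(0\le j<T).
\end{equation}

Let $\tilde{\mathbf K}=n^{-1}[\la PK_{x_i},K_{x_l}\ra]_{i,l}$, a matrix with $0\preceq\tilde{\mathbf K}\preceq I$. The residual vector $(y_i-g_k(x_i))_i$ equals $(I-\eta\tilde{\mathbf K})^{k-1}(y_i)_i$. By the weighted AM--GM inequality, $0\le z^{k-1}-z^t\le(t-k+1)/t$ for $z\in[0,1]$. Consequently,
$$\frac1n\sum_{i=1}^n(g_{t+1}(x_i)-y_i)^2\le Y,\qquad \|g_k-g_{t+1}\|_n^2\le\Big(\frac{t-k+1}{t}\Big)^2Y.$$
Moreover $\mE_\J\|f_k-g_k\|_n^2\le V$, and
$$\mE_\J(f_k(x_i)-y_i)^2\le2(g_{t+1}(x_i)-y_i)^2+2(g_k-g_{t+1})(x_i)^2+\mE_\J(f_k-g_k)(x_i)^2.$$
Insert this into \eqref{eq:mart}. Use the first bound in \eqref{eq:c} for the first term, and the second bound for the other two. We get
$$v_{t+1}\le\frac\eta b\big(4Y+4Y+2(1+\log T)V\big).$$
By \eqref{eq:range}, this gives $V\le8\eta Y/b+V/2$, and the claim follows.
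\end{proof}

\subsection{Deriving the Upper Bounds}\label{subsec:total}
We still have to treat the complement of $\Omega$. By \eqref{eq:contr}, $|g_{T+1}|_\lambda^2\le4Y$. Together with Proposition \ref{pro:comp}, this gives $\mE_\J\|f_{T+1}\|^2\le8Y/\lambda\le8nY$. The event $\Omega$ depends only on the inputs, and the conditional mean of $Y$ given the inputs is at most $M^2$. Hence the complement of $\Omega$ contributes $\lesssim(nM^2+R^2)n^{-2}\lesssim1/n$ to the risk.

Combining this with \eqref{eq:normal}, \eqref{eq:dec} and Propositions \ref{pro:bias}--\ref{pro:comp}, we see that \eqref{eq:hyp} implies
\begin{equation}\label{eq:total}
\mcR(f_{T+1})\lesssim\Lambda+\mu^{2\zeta+1}.
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:level}, \ref{thm:law}, \ref{thm:emb} and \ref{thm:smooth}]
Each bound in Corollary \ref{cor:proj} has the form $\theta^{a(s)}$ with $\theta\le1$. In each case, $a(s)$ is a minimum of functions $c(2s+1)+c'$ with $c,c'\ge0$. For the middle term of \eqref{eq:qa}, we have $c=1-\gamma/\alpha$ and $c'=2\gamma/\alpha$. Thus $a(s)/(2s+1)$ is non-increasing, and \eqref{eq:hyp} holds with $\mu^{2\zeta+1}=\theta^{a(\zeta)}$.

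The upper bounds in Theorems \ref{thm:law}, \ref{thm:emb} and \ref{thm:smooth} now follow from \eqref{eq:total}. For large $n$, both tunings in Theorem \ref{thm:level} satisfy \eqref{eq:range} and give $\Lambda+m^{-q}\lesssim r_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}, Part II)]
By Lemma \ref{lem:res}, the mean number of centres is at most
$$\sum_{t=0}^{2k-1}\tr\big(\TK(I+t\TK)^{-1}\big)\le1+c_\gamma\sum_{t=1}^{2k-1}t^{\gamma-1}\lesssim k^\gamma.$$
The same lemma gives, for $\|u\|\le1$,
$$\mE\|Q\TK^su\|_\rho^2\le k^{-1}\|\TK^{2s}(I+k\TK)^{-1}\|\le k^{-\min\{2s+1,2\}}.$$
So \eqref{eq:hyp} holds with $\mu^{2\zeta+1}=k^{-2}$. Since $P$ is independent of $\mathbf z$, the bound \eqref{eq:total} applies.
\end{proof}

\subsection{Lower Bounds for Nystr\"om Predictors}
The hard problems contain pairs of rare inputs. The two members of a pair have different masses, which forces the leading eigenfunction to take different values on them. A Nystr\"om predictor cannot tell them apart unless one of them is a centre.

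\begin{lemma}\label{lem:hard}
Let $\alpha\in[\gamma,1]$, $p>0$, $\theta=p^{1/\alpha}$ and $k\in\mN$, with $3kp\le1/2$ and $k\theta^\gamma\le2$. Let $\omega\in\{3kp,1\}$. There is a problem in $\mcP_\alpha$ with $y=\FH(x)$ that has $k$ disjoint pairs of inputs, each pair of mass $3p$, and the following property. If $N$ of the pairs contain no centre, then every predictor \eqref{eq:pred} satisfies
\begin{equation}\label{eq:hard}
\mcE(\hat f)-\mcE(\FH)\gtrsim\frac{Np}{\omega}\,\theta^2\,\omega^{(2\zeta-1)/\alpha}.
\end{equation}
\end{lemma}
\begin{proof}
It is enough to verify Assumptions \ref{as:basic}--\ref{as:emb} with some constants that depend only on $\zeta$. Multiplying the kernel, and then the outputs, by small constants brings the problem into $\mcP_\alpha$. This leaves the class \eqref{eq:pred} unchanged and changes \eqref{eq:hard} only by a constant factor.

Let $X=\{a_1,a_1',\dots,a_k,a_k',o\}$. Give mass $p$ to each $a_j$, mass $2p$ to each $a_j'$, and the remaining mass to $o$. Let $U=X$ if $\omega=1$, and $U=X\setminus\{o\}$ otherwise, so that $\rho_X(U)=\omega$. Define
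$$K(x,x')=\omega^{1/\alpha-1}\one_U(x)\one_U(x')+p^{1/\alpha-1}\one\{x=x'\ne o\}.$$
This kernel is positive semidefinite and bounded by $2$. Its integral operator is
$$\LK=\sigma_0\,e\otimes e+D,\qquad \sigma_0=\omega^{1/\alpha}\ge3\theta,\qquad e=\omega^{-1/2}\one_U,$$
where $D$ multiplies by $\theta$ at each $a_j$, by $2\theta$ at each $a_j'$, and by $0$ at $o$.

\emph{Capacity and embedding.} The largest eigenvalue of $\LK$ is at most $2$, and the other $2k$ are at most $2\theta$. Thus $\tr\LK^\gamma\le2+4k\theta^\gamma\le10$, and Assumption \ref{as:cap} follows from \eqref{eq:lev}. By the operator monotonicity of $z\mapsto z^\alpha$,
$$\LK^\alpha\preceq(\sigma_0\,e\otimes e+2\theta I)^\alpha\preceq\omega\,e\otimes e+2pI.$$
Every point has mass at least $p$. Therefore
$$\sum_i\sigma_i^\alpha e_i(x)^2=\frac{\la\one_{\{x\}},\LK^\alpha\one_{\{x\}}\ra_\rho}{\rho_X(\{x\})^2}\le\omega\,e(x)^2+\frac{2p}{\rho_X(\{x\})}\le3.$$

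\emph{The target.} Let $\sigma$ be the largest eigenvalue of $\LK$, so that $\sigma_0\le\sigma\le\sigma_0+2\theta\le2\sigma_0$. The eigenvalue equation shows that its normalized eigenfunction is
$$\phi(x)=\frac{C\,\one_U(x)}{\sigma-D(x)},$$
where we may take $C>0$. Since $\sigma\ge3\theta$, the values of $\phi$ on $U$ differ by a factor of at most $3$. Hence $\phi\ge1/(3\sqrt\omega)$ on $U$.

Put $\FH=\sigma^{\zeta+1/2}\phi=\TK^\zeta(\sqrt\sigma\phi)$ and $y=\FH(x)$. As $\|\sqrt\sigma\phi\|=1$, Assumption \ref{as:reg} holds and $|y|\le2^{\zeta+1/2}$. On every pair,
$$\FH(a_j')-\FH(a_j)=\sigma^{\zeta+1/2}\phi(a_j)\frac{\theta}{\sigma-2\theta}\ge\frac{\sigma^{\zeta-1/2}\theta}{3\sqrt\omega}=:\Gamma.$$

\emph{The error.} Suppose that neither $a_j$ nor $a_j'$ is a centre. Then these two inputs give the same arguments to $\Phi$ in \eqref{eq:pred}, so $\hat f(a_j)=\hat f(a_j')$. The pair therefore contributes at least $p\Gamma^2/2$ to $\|\hat f-\FH\|_\rho^2=\mcE(\hat f)-\mcE(\FH)$. Since $\sigma\simeq\omega^{1/\alpha}$, summing over the $N$ pairs gives \eqref{eq:hard}.
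\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:level}, Part II), and of the last claim of Theorem \ref{thm:emb}]
Take $p=1/(6m)$, so that $\theta\simeq m^{-1/\alpha}$. A given pair avoids $x_1,\dots,x_m$ with probability at least $1-3pm=1/2$. Hence $\mE N\ge k/2$.

Let $k_0=\lceil m^{\gamma/\alpha}\rceil\le m$. Both $k=1$ and $k=k_0$ are admissible in Lemma \ref{lem:hard}, and $k_0p\simeq\theta^{\alpha-\gamma}$. Taking expectations in \eqref{eq:hard}, we obtain
$$\mcR(\hat f)\gtrsim\begin{cases}
\theta^{2\zeta+1}&\mbox{for }k=1,\ \omega=3p,\\
\theta^{2+(1-\gamma/\alpha)(2\zeta-1)}&\mbox{for }k=k_0,\ \omega=3k_0p,\\
\theta^{2+\alpha-\gamma}&\mbox{for }k=k_0,\ \omega=1.
\end{cases}$$
The largest of these bounds is $\theta^{q_\alpha(\zeta)}\simeq m^{-q_\alpha(\zeta)/\alpha}$. For Theorem \ref{thm:level}, take $\alpha=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}, Part I)]
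Apply Lemma \ref{lem:hard} with $\alpha=\gamma$, $k=2m$, $p=1/(12m)$ and $\omega=1$. Each centre lies in at most one pair, so $\mE N\ge m$. By \eqref{eq:hard}, $\mcR(\hat f)\gtrsim\theta^2\simeq m^{-2/\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}, Part II)]
Put $\tau=K(a,a')$ and $p=1/(2m)$. Give mass $1-p$ to $a$ and mass $p$ to $a'$. Then $\tr\LK^\gamma\le2$, so Assumption \ref{as:cap} holds. With probability at least $1/2$, all of $x_1,\dots,x_m$ equal $a$, and the estimator is a multiple of $K_a$.

Let $f=c_0K_a+c_1K_{a'}$ and $h=f-tK_a$, with $t\in\mR$. Then $h(a')-\tau h(a)=c_1(1-\tau^2)$, and so
$$\|h\|_\rho^2\ge p\big(h(a)^2+h(a')^2\big)\ge p\,c_1^2(1-\tau^2)^2/2.$$
It suffices to find $f=\TK^\zeta u$ with $\|u\|\lesssim1$ and $c_1\gtrsim p^{\min\{\zeta,1\}}$. We then take $y=\FH(x)$, where $\FH$ is a small constant multiple of $f$.

If $\zeta\le1$, take $f=p^\zeta K_{a'}$. This is admissible because $\TK\succeq p(1-\tau)I$ on $\spn\{K_a,K_{a'}\}$.

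If $\zeta>1$, let $f$ be the leading unit eigenvector of $\TK$, with eigenvalue $\sigma\in[1/2,1]$. By the Perron--Frobenius theorem, we may assume that $c_0,c_1>0$. Then $c_0+c_1\ge\|f\|=1$, so $f(a')=\tau c_0+c_1\ge\tau$. The eigenvalue equation gives $c_1=pf(a')/\sigma\ge p\tau$.
\end{proof}

\subsection{Lower Bounds for NySGM}
The output of Algorithm \ref{alg:1} is a plain Nystr\"om predictor, so the bounds just proved apply to it. To finish the proofs of Theorems \ref{thm:law} and \ref{thm:emb}, we give one problem in $\mcP_\alpha$ for each term of $\Lambda$. Recall that $\lambda=1/(\eta T)\le1$. Below, $c\in(0,1/2]$ and $c'>0$ are constants small enough for the assumptions to hold.

\emph{Bias.} Let $X$ be a single point, $K=c\lambda$ and $y=c'\lambda^{\zeta+1/2}$. The error of $f_{T+1}$ is $(1-c/T)^Ty\ge y/2$. Hence $\mcR(f_{T+1})\gtrsim\lambda^{2\zeta+1}$.

\emph{Computational variance.} Let $X$ be a single point and $K=c$. Let $y=\pm M$ with equal probabilities, so that $\FH=0$. Then $f_{t+1}=(1-c\eta)f_t+c\eta\bar y_t$, where $\bar y_t$ is the mean output in the $t$-th mini-batch. Given the sample, the $\bar y_t$ are independent, and their variance has mean $M^2(1-1/n)/b$. Since $\eta T\ge1$,
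$$\mcR(f_{T+1})\ge\frac{c^2\eta^2M^2}{2b}\sum_{j=0}^{T-1}(1-c\eta)^{2j}\gtrsim\frac\eta b.$$

\emph{Sample variance.} Let $\rho_X$ be uniform on $k=\lfloor\min\{\lambda^{-\gamma},m\}\rfloor$ points, and let $K(x,x')=ck^{1-1/\gamma}\one\{x=x'\}$. Let $y=\pm M$ be symmetric and independent of $x$, so that $\FH=0$. All $k$ eigenvalues equal $ck^{-1/\gamma}\ge c\lambda$. Thus $\tr\LK^\gamma=c^\gamma$ and $\sum_i\sigma_i^\alpha e_i(x)^2\le c^\alpha$.

Fix a point $x$, and let $n_x$ be its multiplicity in the sample. Since $\tilde m\ge k/2$, this point is a centre with probability at least $1-e^{-1/2}>3/8$. By Chebyshev's inequality and \eqref{eq:range}, the event $|n_x-n/k|>n/(2k)$ has probability at most $4k/n\le1/8$. With probability at least $1/4$, therefore, $x$ is a centre and $n/(2k)\le n_x\le3n/(2k)$. On this event, $g_{T+1}(x)$ is the mean of the $n_x$ outputs at $x$, multiplied by
$$1-\big(1-\eta ck^{1-1/\gamma}n_x/n\big)^T\ge1-e^{-c/2}.$$
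It follows that $\mE\,g_{T+1}(x)^2\gtrsim k/n$. By Jensen's inequality,
$$\mcR(f_{T+1})\ge\mE\|g_{T+1}\|_\rho^2\gtrsim\frac{\min\{\lambda^{-\gamma},m\}}{n}.$$

The worst-case risk is at least the largest of the four lower bounds, and hence at least a quarter of their sum. This completes the proofs of Theorems \ref{thm:law} and \ref{thm:emb}. Corollary \ref{cor:tuning} follows by comparing each term of \eqref{eq:law} with $r_n$. \qed

\end{document}
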